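# A short proof of the model selection theorem for doubly robust shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the oracle inequality of Su, Dimakopoulou, Krishnamurthy and Dudík for choosing among off-policy estimators. The original proof shows that each sample variance concentrates, using a decoupling theorem and three applications of Bernstein's inequality. We skip this step. The inequality $y^2\le|y|$ bounds the difference of two sample variances by the larger of two i.i.d. sums, and Markov's inequality finishes the argument. The proof uses no concentration theorem and gives an explicit constant. Changing one estimate gives a variance-sensitive bound, from which we determine how the constant depends on the largest importance weight.

## 1 Introduction

In *off-policy evaluation*, we use data logged by one contextual bandit policy to estimate the value of another. The doubly robust (DR) estimator (Dudík et al., 2011) does this without bias, but large importance weights make it noisy. Shrinking the weights reduces the noise and introduces bias, so the amount of shrinkage must be chosen from data.

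Su et al. (2020a), building on Wang et al. (2017), choose it by minimizing a squared bias bound plus a sample variance. Their Theorem 1 says that, with $n$ samples, the mean squared error (MSE) of the chosen candidate exceeds that of the best unbiased candidate by at most $O(n^{-3/2})$. The difficulty in the proof is that a sample variance is not a sum of independent terms. Nearly all of their argument goes into a deviation inequality for it.

This leads to our question: *Does the analysis of the selection rule need a deviation inequality for the sample variance?* We show that it does not. Our contributions are as follows:

- We prove the theorem from one algebraic inequality and one exponential moment. The only probabilistic tools are independence, Markov's inequality and a union bound.
- We show that the same proof gives a bound that scales with the variance of the comparator and allows the comparator to be biased.
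- We identify the constant. The original analysis treats the range of the estimators as $O(1)$. We show that this convention is necessary: for importance weights bounded by $W$, the best constant has order $W^{3/2}$.

The whole proof of the theorem consists of Section 3 and Appendix A.1.

**Comparison with related work.** We know of no later paper that reproves the theorem, but standard results can replace the variance lemma in the original proof. These include Hoeffding's (1963) inequality for U-statistics (see Nguyen, 2019, Proposition 1), the bounded differences inequality (McDiarmid, 1989), and the sharper bounds of Maurer & Pontil (2009, Theorem 10) and Martinez-Taboada & Ramdas (2026). Quoting one of them shortens the text by moving the treatment of dependence into the citation. Table 1 lists what each route requires when written out.

*Table 1. Ingredients beyond independence, Markov's inequality and a union bound.*

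| Route | Treatment of dependence | Source of the tail bound |
|---|---|---|
| Su et al. (2020a) | Decoupling (de la Peña & Giné, 1999) | Bernstein's inequality, three times |
| Maurer & Pontil | Self-bounding property | Entropy method |
| Bounded differences | Doob martingale | Hoeffding's lemma, conditionally |
| U-statistics | Average over permutations, Jensen's inequality | Hoeffding's lemma |
| Two moments | Separate deviation bounds, then recombination | Hoeffding's or Bernstein's inequality, twice |
| This paper | $y^2\le\lvert y\rvert$ | $e^u\le 1+u+u^2$, once |

The closest route to ours, and the most elementary one we know, controls the first and second empirical moments separately (Audibert et al., 2009; Lampert et al., 2018, Theorem 5; Sidford et al., 2018, Lemma 5.1). From these arguments we borrow the expansion of the sample variance and the use of boundedness to linearize a squared mean. The exponential moment method is classical (Chernoff, 1952), as is comparing each candidate directly with the best one. Our simplification comes from doing all the algebra before any probability. The moments of both estimators then merge into one sum, of which we need only the upper tail. At the rate claimed by the theorem, that tail requires neither Hoeffding's lemma nor an optimized exponent.

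Su et al. (2020b) obtain guarantees against biased candidates for a different rule, based on Lepski's method. Here we keep the original rule.

## 2 Setup

We observe $n\ge2$ i.i.d. triples $(x_i,a_i,r_i)$, each consisting of a context, an action drawn from a logging policy $\mu$, and a reward in $[0,1]$. The goal is to estimate the expected reward $V(\pi)$ of a target policy $\pi$ that is absolutely continuous with respect to $\mu$. The importance weights are $w(x,a)=\pi(a\mid x)/\mu(a\mid x)$.

A hyperparameter $\theta$ specifies a reward predictor $\hat\eta$ with values in $[0,1]$ and shrunk weights $0\le\hat w\le w$. It defines the estimator $\hat V_\theta=\frac1n\sum_i Z_i(\theta)$, where

$$
Z_i(\theta)=\sum_a\pi(a\mid x_i)\hat\eta(x_i,a)+\hat w(x_i,a_i)\bigl(r_i-\hat\eta(x_i,a_i)\bigr).
$$

The candidates form a finite set $\Theta$, fixed independently of the sample. Let $Y_i(\theta)=Z_i(\theta)-\mathbb E Z_i(\theta)$ and $\sigma^2(\theta)=\mathbb E\, Y_i(\theta)^2$. We write

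$$
\mathrm{Bias}(\theta)=\bigl|\mathbb E\hat V_\theta-V(\pi)\bigr|,\qquad
\mathrm{Var}(\theta)=\frac{\sigma^2(\theta)}{n},\qquad
\mathrm{MSE}(\theta)=\mathrm{Bias}(\theta)^2+\mathrm{Var}(\theta).
$$

Like the original proof, we work with bounded summands:

$$
|Y_i(\theta)|\le R\quad\text{almost surely, for all }\theta\in\Theta.
$$

Theorems 1 and 2 use only this bound and the fact that $Z_i(\theta)$ is a fixed function of the $i$th observation. They therefore also cover the estimators of Su et al. (2020a) for combinatorial actions.

The selection rule combines a data-dependent bias bound $\mathrm{BiasUB}(\theta)$ with the usual variance estimate:

$$
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \mathrm{BiasUB}(\theta)^2+\widehat{\mathrm{Var}}(\theta),
\qquad
\widehat{\mathrm{Var}}(\theta)=\frac1{n(n-1)}\sum_{i=1}^n\bigl(Z_i(\theta)-\hat V_\theta\bigr)^2. \tag{1}
$$

Ties are broken arbitrarily. As in the original theorem, $\mathrm{MSE}(\hat\theta)$ is the function $\theta\mapsto\mathrm{MSE}(\theta)$ evaluated at the random point $\hat\theta$.

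## 3 Our Approach: Comparison with a Signed Sum

Dividing all summands, all bias bounds and $V(\pi)$ by $R$ preserves $\hat\theta$ and divides every MSE by $R^2$. We may therefore take $R=1$.

Let $\bar Y(\theta)$ be the average of the $Y_i(\theta)$. Expanding the square in (1) gives

$$
n(n-1)\widehat{\mathrm{Var}}(\theta)=\sum_iY_i(\theta)^2-n\bar Y(\theta)^2 .
$$

Only the last term couples the observations. Since $|\bar Y(\theta)|\le1$, it satisfies

$$
0\le n\bar Y(\theta)^2\le n|\bar Y(\theta)|=\max_{s=\pm1}\sum_i sY_i(\theta).
$$

Fix a comparator $\theta_0\in\Theta$. Using the lower bound for $\theta_0$ and the upper bound for $\theta$, we get

$$
n(n-1)\Bigl[\widehat{\mathrm{Var}}(\theta_0)-\widehat{\mathrm{Var}}(\theta)\Bigr]\le\max_{s=\pm1}\sum_{i=1}^nX_i(\theta,s), \tag{2}
$$

where

$$
X_i(\theta,s)=Y_i(\theta_0)^2-Y_i(\theta)^2+sY_i(\theta).
$$

For fixed $(\theta,s)$, these variables are i.i.d., lie in $[-2,2]$, and have mean $\sigma^2(\theta_0)-\sigma^2(\theta)$. Thus we have removed the dependence at the price of doubling the number of candidates.

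Replacing $\bar Y^2$ by $|\bar Y|$ turns a term of order $1/n$ into one of order $1/\sqrt n$. This loss is harmless, because the average of the $Y_i^2$ can already fluctuate by that much.

## 4 Model Selection

Inequality (2) yields Theorem 1 of Su et al. (2020a) with an explicit constant. Proofs of all numbered statements are in the appendix.

**Theorem 1.** *Let $\delta\in(0,1)$, and suppose that $\Theta_0=\{\theta\in\Theta:\mathrm{Bias}(\theta)=0\}$ is nonempty. Assume that*

1. *with probability at least $1-\delta/2$, $\mathrm{Bias}(\theta)\le\mathrm{BiasUB}(\theta)$ for all $\theta\in\Theta$;*
2. *$\mathrm{BiasUB}(\theta)=0$ for all $\theta\in\Theta_0$.*

*Then, with probability at least $1-\delta$,*

$$
\mathrm{MSE}(\hat\theta)\le\min_{\theta_0\in\Theta_0}\mathrm{MSE}(\theta_0)+\frac{C\log(|\Theta|/\delta)}{n^{3/2}},\qquad C=30R^2 .
$$

Both assumptions come from the original paper, which imposes the second just before its theorem. The bias bounds may depend on the sample in any way. The original statement calls $C$ universal because its proof absorbs the range of the summands into the constants. Under that convention, the two statements coincide.

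## 5 Dependence on the Importance Weights

Theorem 1 uses only the bound $X_i^2\le4$. Keeping the second moment of $X_i$ instead gives a sharper result by the same argument.

**Theorem 2.** *Fix any $\theta_0\in\Theta$, $\delta\in(0,1)$ and $\varepsilon\in[1/n,1]$. Under assumption 1 alone, with probability at least $1-\delta$,*

$$
(1-\varepsilon)\,\mathrm{MSE}(\hat\theta)\le\mathrm{BiasUB}(\theta_0)^2+(1+\varepsilon)\mathrm{Var}(\theta_0)+\frac{5R^2\log(4|\Theta|/\delta)}{\varepsilon n^2}.
$$

The elementary argument thus retains the sensitivity to variance that Bernstein's inequality provides in the original lemma. In the setting of Section 2, the variance grows at most linearly in the largest weight, which lets us determine the order of the constant.

**Proposition 3.** *Consider the estimators of Section 2, and suppose that $w\le W$.*

*(a) Theorem 1 holds with $C=110\,(W+3)^{3/2}$.*

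*(b) For every even integer $W\ge4$, there is an instance satisfying assumptions 1 and 2 on which the conclusion of Theorem 1 requires $C\ge W^{3/2}/12$.*

By part (b), no proof can give a constant that is independent of the range. The instance uses the familiar device of a rare event that the sample misses. See Belomestny et al. (2018, Lemma 2.4) for a related lower bound on empirical variance minimization.

## 6 Conclusion

The selection rule errs only when a poor candidate looks better than the comparator. Inequality (2) bounds this one-sided comparison by ordinary i.i.d. sums, so the guarantee follows without any theory of the sample variance. The same argument adapts to the comparator's variance and gives the correct dependence on the importance weights.

## A Proofs

### A.1 Proof of Theorem 1

Take $R=1$, and let $\theta_0$ minimize the MSE over $\Theta_0$. We may assume $|\Theta|\ge2$, since otherwise $\hat\theta=\theta_0$. Then $L:=\log(4e|\Theta|/\delta)$ satisfies $1\le L\le5\log(|\Theta|/\delta)$.

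Fix $(\theta,s)$, write $X_i=X_i(\theta,s)$, and set $t=1/(2\sqrt n)$, so that $(tX_i)^2\le1/n$. For $|u|\le1$ we have $e^u\le1+u+u^2$, because $\sum_{k\ge2}1/k!<1$. Hence

$$
\mathbb E\,e^{tX_i}\le1+t\,\mathbb EX_i+\tfrac1n\le e^{t\,\mathbb EX_i+1/n}.
$$

By independence, $\mathbb E\exp\bigl(t\sum_i(X_i-\mathbb EX_i)\bigr)\le e$. Markov's inequality now shows that

$$
\sum_iX_i(\theta,s)\le n\bigl[\sigma^2(\theta_0)-\sigma^2(\theta)\bigr]+2\sqrt n\,L \tag{3}
$$

fails with probability at most $e^{1-L}=\delta/(4|\Theta|)$. So, with probability at least $1-\delta$, inequality (3) holds for all $2|\Theta|$ pairs $(\theta,s)$ and all the bias bounds are valid.

On this event, the rule (1) and $\mathrm{BiasUB}(\theta_0)=0$ give $\mathrm{Bias}(\hat\theta)^2\le\widehat{\mathrm{Var}}(\theta_0)-\widehat{\mathrm{Var}}(\hat\theta)$. By (2) and (3),

$$
\begin{aligned}
n(n-1)\bigl[\mathrm{MSE}(\hat\theta)-\mathrm{MSE}(\theta_0)\bigr]
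&=n(n-1)\mathrm{Bias}(\hat\theta)^2-(n-1)\bigl[\sigma^2(\theta_0)-\sigma^2(\hat\theta)\bigr]\\
&\le\sigma^2(\theta_0)-\sigma^2(\hat\theta)+2\sqrt n\,L\\
&\le3\sqrt n\,L,
\end{aligned}
$$

where the last step uses $\sigma^2(\theta_0)\le1$. Since $n(n-1)\ge n^2/2$, the excess MSE is at most $6L/n^{3/2}\le30\log(|\Theta|/\delta)/n^{3/2}$. ∎

### A.2 Proof of Theorem 2

Take $R=1$, $t=\varepsilon/5$ and $L'=\log(4|\Theta|/\delta)$. Since $|X_i|\le|Y_i(\theta_0)|+2|Y_i(\theta)|$, the Cauchy–Schwarz inequality gives $\mathbb EX_i^2\le5[\sigma^2(\theta_0)+\sigma^2(\theta)]$. Therefore

$$
\mathbb E\,e^{tX_i}\le1+t\,\mathbb EX_i+t^2\,\mathbb EX_i^2\le\exp\Bigl(t\bigl[(1+\varepsilon)\sigma^2(\theta_0)-(1-\varepsilon)\sigma^2(\theta)\bigr]\Bigr).
$$

Apply independence, Markov's inequality and a union bound as before. With probability at least $1-\delta$, the bias bounds are valid and, for all $(\theta,s)$,

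$$
\sum_iX_i(\theta,s)\le n\bigl[(1+\varepsilon)\sigma^2(\theta_0)-(1-\varepsilon)\sigma^2(\theta)\bigr]+\frac{5L'}{\varepsilon}.
$$

On this event, (1) and (2) give

$$
n(n-1)\bigl[\mathrm{Bias}(\hat\theta)^2-\mathrm{BiasUB}(\theta_0)^2\bigr]\le n\bigl[(1+\varepsilon)\sigma^2(\theta_0)-(1-\varepsilon)\sigma^2(\hat\theta)\bigr]+\frac{5L'}{\varepsilon}.
$$

Divide by $n^2$ and use $1-\varepsilon\le(n-1)/n\le1$. ∎

### A.3 Proof of Proposition 3

**Upper bound.** We have $|Z_i(\theta)|\le1+w(x_i,a_i)$, $\mathbb E_\mu w=1$ and $\mathbb E_\mu w^2\le W$. With $R=W+3$, it follows that $|Y_i(\theta)|\le R$, $\sigma^2(\theta)\le R$ and $\mathrm{Bias}(\theta)\le3$.

Assume again that $|\Theta|\ge2$. Put $\ell=\log(|\Theta|/\delta)$, so that $\ell\ge\log2$ and $L'\le3\ell$. Let $\rho=R/n$, and let $\Delta$ be the excess MSE of $\hat\theta$ over the best unbiased candidate $\theta_0$.

If $\rho\le1/4$, apply Theorem 2 with $\varepsilon=\sqrt\rho\in[1/n,1/2]$. Since $\mathrm{MSE}(\theta_0)\le\rho$, with probability at least $1-\delta$ we have

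$$
\Delta\le\frac{2\varepsilon\rho+5\rho^2L'/\varepsilon}{1-\varepsilon}\le(4+30\ell)\rho^{3/2}\le36\,\ell\rho^{3/2}.
$$

If $\rho>1/4$, then deterministically $\Delta\le9+\rho\le74\rho^{3/2}\le110\,\ell\rho^{3/2}$.

**Lower bound.** Let $n=W/2$ and $\delta=1/4$. Contexts are uniform on $[0,1]$, there are two actions, and the reward is $r=x$ for both. The target policy always takes action $1$, and the logging policy takes it with probability $1/W$.

Let $\Theta$ consist of the two unshrunk DR estimators with predictors $\hat\eta(x,a)=x$ and $\hat\eta\equiv0$. Both are unbiased, and we set $\mathrm{BiasUB}\equiv0$. Their summands are $x_i$ and $Wx_i\mathbf 1\{a_i=1\}$, with second moments $1/3$ and $W/3$. The MSE of the second therefore exceeds that of the first by $(W-1)/(3n)\ge1/2$.

With probability $(1-\frac1{2n})^n\ge1/2$, action $1$ is never logged. The second estimator then has sample variance zero, while the first has positive sample variance almost surely, so the rule selects the second. As this probability exceeds $\delta$, the conclusion of Theorem 1 requires $C\log(8)/n^{3/2}\ge1/2$. This implies $C\ge W^{3/2}/12$. ∎
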